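\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The price of a model-independent estimand in\\ heteroscedasticity-aware sample trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample trimming lowers the variance of a treatment effect estimate by discarding noisy units. \citet{khan} trim on conditional variances and target the effect on the estimated sub-population, a quantity that changes from sample to sample. We ask how much of their variance reduction survives when the target must be a functional of the data distribution. We allow every functional that lies between the smallest and largest conditional effects. For a fixed covariate distribution and propensity score, we characterize the efficiency bounds that such functionals can meet, and we obtain three limits. First, if a functional's bound never exceeds $q^{-2}$ times that of the average treatment effect, then it always equals the effect on a sub-population of share at least $q$, and this is exact. In particular, every functional other than the average treatment effect is somewhere harder to estimate than it, even with binary outcomes. The other two limits assume non-atomic covariates. If an unknown $\delta$-fraction of units has unrestricted variance and the others contribute at most one, an estimated sub-population achieves variance $1/(1-\delta)$. Every functional has worst-case bound at least $1/(1-2\delta)$, which is sharp in the limit of small effects, and the worst case is infinite for $\delta\ge1/2$. Finally, suppose that variances are at least one, effects are at most $M$ in size, and kurtoses are at most $\kappa$, where $\kappa\ge16$. The best worst-case ratio to the oracle variance then has order $b^2/\log^2(1+b)$, where $b=2M\sqrt\kappa$. New log-squared weights attain this order, and inverse-variance weights do not.
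\end{abstract}

\section{Introduction}

The precision of an average treatment effect estimate is often determined by a few units with extreme propensities or highly variable responses. A standard remedy is to change the target so that these units are dropped or down-weighted \citep{crump2006,crump2009,li2018}. \citet{khan} develop this remedy for heteroscedastic and heavy-tailed data. They learn a low-variance set $\hat A$ of covariate values and give doubly-robust confidence intervals for the effect $\tau_{\hat A}$ on that set. Asymptotically, learning the set costs nothing.

Their target, however, depends on a fitted model, so two studies of one population estimate different things. They show that their estimator acquires an extra error term around the effect $\tau_{\bar A}$ on the limiting set, and they point to smoothing and to other estimators as possible ways around this. This leaves open whether some better-designed target, determined by the population alone, could deliver the same precision. In this paper, we show that none can do so at all distributions, and we measure the shortfall.

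\paragraph{Optimizing over all estimands}
We ask only that the target lie between the smallest and largest conditional average treatment effects. It may trim or weight, smoothly or not, using variances, robust measures of scale, or the effects themselves. Theorem~\ref{thm:dual} gives a necessary and sufficient condition for some target of this kind to meet a prescribed variance at every distribution. The condition turns the search over estimands into a shortest-path problem.

\paragraph{Three limits on variance reduction}
We apply this approach to three guarantees that an estimated sub-population provides. The first is that variance-minimizing trimming is never worse than no trimming. Among functionals, only the untrimmed effect has this property. More generally, we find the exact trade-off between the share of the population retained and the worst-case variance inflation (Theorem~\ref{thm:share}). The second guarantee is that a $\delta$-fraction of arbitrarily noisy units costs only a $\delta$-fraction of the effective sample size. For a functional the worst-case cost is at least $2\delta$ (Theorem~\ref{thm:fraction}). The third is that one can match an oracle who knows the variances. Under bounds on effects and kurtoses, we determine up to universal constants how closely a functional can match this oracle, and we give an explicit estimand that does so (Theorem~\ref{thm:oracle}). Theorems~\ref{thm:fraction} and~\ref{thm:oracle} assume non-atomic covariates.

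We treat the propensity score as known, as it is in a randomized experiment. The lower bounds therefore apply to observational studies as well, while the matching constructions are proved for known propensities.

\subsection{Related work}

The closest works are \citet{khan} and \citet{crump2006,crump2009}. Crump et al.\ find optimal sets and weights by minimizing the variance bound of \citet{hirano2003}, in which the weights are held fixed. \citet{li2018} and \citet{hines2023} optimize the same kind of criterion. It is known that weights that depend on the distribution add a term to the efficiency bound. For propensity-based weights, see \citet{crump2006}, the smoothed trimming of \citet{yang2018} and \citet{branson2023}, and the recent analysis of \citet{okubo2026}. For hard thresholds, \citet{chen2025} prove that integrals over an unknown upper contour set have minimax rates slower than $n^{-1/2}$. These results concern estimands of a specified form. Our lower bounds hold for all estimands at once, and so they identify precision guarantees that require a data-adaptive target in the sense of \citet{hubbard2016}.

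Comparing functionals by how well they can be estimated goes back to \citet{bickel1975}, who show that trimmed means have guaranteed efficiency relative to the mean. Theorem~\ref{thm:share} runs in the opposite direction: an efficiency guarantee forces the functional to be a sub-population average. The share appearing there is the measure of internal validity of \citet{poirier2024} for a given effect function, and our restriction on estimands is a version of the weak causality of \citet{blandhol2022}.

Our tools are classical. We use the information metric of \citet{rao1945}, the information inequality as a differential inequality \citep{hodges1951}, Hellinger moduli \citep{donoho1991}, rare outliers \citep{bahadur1956}, the extension formula of \citet{mcshane1934}, and the formula of \citet{rockafellar2000} for tail averages.

\section{Model and notation}

We observe $n$ i.i.d.\ copies of $W=(X,Y,Z)$, with covariates $X\in\cX\subseteq\mathbb R^d$, a response $Y$, and an unconfounded binary treatment $Z$. We fix the law $F$ of $X$ and the propensity score $e$, with $\eta\le e(x)\le1-\eta$ for some $\eta>0$, and put $e_1=e$ and $e_0=1-e$. Let $\mu_w(x)$ and $\sigma_w^2(x)$ be the mean and variance of $Y$ given $X=x$ and $Z=w$. The model $\cP$ consists of all laws $P$ of $W$ with this $F$ and $e$ for which $\mu_w$ and $\sigma^2_w$ are bounded functions. The bounds may depend on $P$. Define
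\[
\tau(x)=\mu_1(x)-\mu_0(x),\qquad k(x)=\frac{\sigma_1^2(x)}{e_1(x)}+\frac{\sigma_0^2(x)}{e_0(x)},\qquad
\xi=\frac{Z(Y-\mu_1)}{e_1}-\frac{(1-Z)(Y-\mu_0)}{e_0},
\]
so that $E[\xi^2\mid X]=k$. For a bounded weight $h\ge0$ with $Eh>0$, let
\[
\tau_h(P)=\frac{E[h\tau]}{Eh},\qquad V_h(P)=\frac{E[h^2k]}{(Eh)^2}.
\]
If $h\le1$, then $\tau_h$ is the effect on the sub-population that retains each unit with probability $h(X)$, and $Eh$ is the \emph{share} of that sub-population. We write $\tau_A$ and $V_A$ when $h=\ind_A$. Thus $\tau_\cX$ is the average treatment effect and $V_\cX=Ek$. Fixing $F$ removes covariate sampling noise from the variance, just as the sample-average targets of \citet{khan} do.

Let $\tau^-(P)$ and $\tau^+(P)$ be the essential infimum and supremum of $\tau$. A model-independent estimand, or simply an \emph{estimand}, is any map $\psi:\cP\to\mathbb R$ with
\[
\tau^-(P)\le\psi(P)\le\tau^+(P)\quad\text{for all }P.
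\]

We need an efficiency bound that presumes no smoothness of $\psi$. Two laws $P_0,P_1\in\cP$ span a \emph{segment} $P_s=(1-s)P_0+sP_1$, $0\le s\le1$, which lies in $\cP$. With $p_s$ the density of $P_s$ with respect to $P_0+P_1$, the information and length of the segment are
\[
I(s)=\int\frac{(p_1-p_0)^2}{p_s},\qquad \ell(P_0,P_1)=\int_0^1\sqrt{I(s)}\,ds .
\]
The \emph{efficiency bound} of $\psi$ is its largest Cram\'er--Rao bound along a segment,
\begin{equation}\label{eq:bound}
V_\psi(P_0)=\sup_{P_1\ne P_0}\ \limsup_{s\downarrow0}\ \frac{\{\psi(P_s)-\psi(P_0)\}^2}{\ell(P_0,P_s)^2}\ \in[0,\infty].
\end{equation}
For differentiable $\psi$ this is the variance of the efficient influence function (Lemma~\ref{lem:eif}). In particular, it equals $V_h$ when $\psi=\tau_h$ for a fixed $h$. Section~\ref{sec:interp} restates our lower bounds in terms of the mean squared error of arbitrary estimators.

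\section{Attainable variances}

Suppose we want an estimand whose efficiency bound is at most $v(P)$ at every $P$. A \emph{chain} is a finite sequence of segments joined end to end. Its \emph{$v$-length} is the sum over its segments of $\int_0^1\{v(P_s)I(s)\}^{1/2}ds$. All proofs appear in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:dual}
Let $v:\cP\to[0,\infty)$ be continuous along segments. There is an estimand with $V_\psi\le v$ on $\cP$ if and only if, for all $P,Q\in\cP$, every chain from $P$ to $Q$ has $v$-length at least $\tau^-(Q)-\tau^+(P)$.
\end{theorem}

To see why heteroscedasticity creates short chains, take two groups that both have effect zero. In the second group, this zero is the average of a typical effect $a>0$ and some very rare negative outliers. Remove those outliers, and then give the first group very rare positive outliers that raise its effect to $a$. The distribution has barely moved, and at every stage one group was free of outliers. Yet every estimand has climbed from $0$ to $a$, so it must have been hard to estimate somewhere along the way. An estimated sub-population avoids the climb by jumping from the first group to the second.

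\section{Limits of trimming}

\subsection{Comparison with no trimming}

Since $\inf_AV_A\le V_\cX$, variance-minimizing trimming appears to do no harm. Our next result shows what such a guarantee, exact or approximate, demands of an estimand.

\begin{theorem}\label{thm:share}
(a) For every $q\in(0,1]$ and $P\in\cP$,
\[
\bigl\{\psi(P):\psi\text{ is an estimand with }V_\psi\le q^{-2}V_\cX\text{ on }\cP\bigr\}
=\bigl\{\tau_h(P):0\le h\le1,\ Eh\ge q\bigr\}.
\]
In particular, $\tau_\cX$ is the only estimand with $V_\psi\le V_\cX$ on $\cP$.

(b) The last conclusion remains true if $\cP$ is replaced throughout by its subset of laws with $Y\in\{0,1\}$.
\end{theorem}

For example, let $\psi(P)=\tau_{A(P)}(P)$, where $A(P)$ depends only on the conditional laws of the residuals $Y-\mu_Z(X)$. This covers trimming by variances or by interquartile ranges. Suppose that $F\{A(P)\}=1-\delta$ for even one $P$. Shifting the treated responses so that $\tau=\ind_{A(P)}$ leaves the set unchanged and gives $\psi=1$, and $\tau_h=1$ then forces $Eh\le1-\delta$. Hence the worst-case ratio of $V_\psi$ to $V_\cX$ is at least $(1-\delta)^{-2}$. Discarding an arbitrary prespecified set of mass $\delta$ already guarantees this ratio, so no choice of rule improves the worst case. The proof finds the unfavorable laws arbitrarily close in total variation to the shifted law.

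\subsection{Fixed-fraction trimming}

\citet{khan} emphasize populations made up of inliers and a small, unknown set of outliers. Taking the inliers' variance as the unit, we describe these by
\[
\cP_{\delta,M}=\bigl\{P\in\cP:\ F\{k\le1\}\ge1-\delta,\ \ |\tau|\le M\bigr\}.
\]
On this class the set $A=\{k\le1\}$ has $V_A\le1/(1-\delta)$, however noisy the outliers are.

\begin{theorem}\label{thm:fraction}
Let $F$ be non-atomic and $M>0$. If $0<\delta<1/2$, then
\[
\frac1{1-2\delta}\ \le\ \inf_\psi\sup_{P\in\cP_{\delta,M}}V_\psi(P)\ \le\ \frac{1+M^2/\eta}{1-2\delta},
\]
where the infimum is over all estimands. If $1/2\le\delta<1$, the supremum is infinite for every estimand.
\end{theorem}

The lower bound holds however small the effects are, and it becomes exact as $M\to0$. The factor of two resembles the one separating errors from erasures in coding theory. An estimand must reconcile two distributions whose outlier sets are disjoint, and only a $(1-2\delta)$-fraction of units is reliable under both. The estimands in the upper bound here and in Theorem~\ref{thm:dual} come from an extension formula. They show that the bounds on $V_\psi$ are sharp, and we do not supply estimators for them.

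\subsection{Variance-minimizing trimming and weighting}

Theorem~\ref{thm:fraction} places no limit on how heavy the tails may be. We now impose one. Let $\cK_{\kappa,M}$ be the set of $P\in\cP$ with
\[
|\tau|\le M,\qquad \sigma_w^2\ge1,\qquad E[(Y-\mu_w)^4\mid X,Z=w]\le\kappa\sigma_w^4\quad(w=0,1).
\]
The oracle variance is $V^*=\min_hV_h=1/E[1/k]$, attained by the inverse-variance weights $h=1/k$ \citep{crump2006}. Put
\[
b=2M\sqrt\kappa,\qquad \omega=e_0e_1,\qquad r=\omega k=e_0\sigma_1^2+e_1\sigma_0^2,
\]
and define the \emph{log-squared estimand} $\psi_{\log}(P)=\tau_{h_P}(P)$ by the weights
\begin{equation}\label{eq:weights}
h_P=\omega\,g(r),\qquad g(r)=\log^2\bigl(1+b/\sqrt r\bigr).
\end{equation}
To define $\psi_{\log}$ on all of $\cP$, we set $g(r)=g(1/2)$ for $r<1/2$.

\begin{theorem}\label{thm:oracle}
Let $F$ be non-atomic, $\kappa\ge16$ and $M>0$, and let $\Lambda=b^2/\log^2(1+b)$. Then
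\[
\max\Bigl\{1,\frac{\Lambda}{(16\pi)^2}\Bigr\}\ \le\ \inf_\psi\sup_{P\in\cK_{\kappa,M}}\frac{V_\psi(P)}{V^*(P)}\ \le\ \min\Bigl\{1+b,\frac54\Bigr\}^2\Lambda,
\]
and $\psi_{\log}$ satisfies the upper bound. If $e$ is constant, both bounds also hold with the optimal trimming variance $\inf_AV_A$ in place of $V^*$. For the inverse-variance weighted estimand, the supremum of $V_\psi/V^*$ is at least $1+(\kappa-1)M^2/4$.
\end{theorem}

Thus a single number, kurtosis times squared standardized effect, determines the order of the price. The price tends to one as this number tends to zero and diverges as it grows. For large $b$, inverse-variance weights lose a factor of order at least $\log^2b$, because they react too sharply to changes in the variance. The weights \eqref{eq:weights} decay logarithmically until $r$ is about $b^2$, and only then like $1/r$.

The log-squared estimand can be estimated efficiently under fourth-root rate conditions. Let
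\[
\zeta=\frac{e_0}{e_1}Z\{(Y-\mu_1)^2-\sigma_1^2\}+\frac{e_1}{e_0}(1-Z)\{(Y-\mu_0)^2-\sigma_0^2\},
\]
let $\mathbb P_n$ denote the sample average, and let hats denote substitution of estimates of $\mu_w$ and $\sigma_w^2$.

\begin{proposition}\label{prop:est}
Let $P\in\cK_{\kappa,M}$. Suppose $\hat\mu_w$ and $\hat\sigma_w^2\ge1$ are cross-fitted over a fixed number of equal folds, are bounded by a constant, and have $L^2(F)$ errors $o_P(n^{-1/4})$. With $\hat a=\omega\{g(\hat r)+g'(\hat r)\hat\zeta\}$,
\[
\sqrt n\left(\frac{\mathbb P_n[\hat a\hat\tau+\omega g(\hat r)\hat\xi]}{\mathbb P_n\hat a}-\frac{\mathbb P_n[h_P\tau]}{\mathbb P_nh_P}\right)\xrightarrow{d}N\bigl(0,V_{\psi_{\log}}(P)\bigr).
\]
\end{proposition}

\section{Interpretive issues}\label{sec:interp}

One might worry that the gap between the two kinds of target comes from judging them by different standards. We therefore compare them under a common one: mean squared error, uniformly along segments.

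A \emph{sample version} of $\psi$ assigns to each $P$ a bounded function $\psi_n(P)$ of $(X_i,Z_i)_{i\le n}$ with $E\psi_n(P)\to\psi(P)$. Examples include $\psi$ itself and the sample average $\tau_{\bar A}$ of \citet{khan}, set to zero if no unit is retained. We call $\psi$ \emph{estimable with variance $v$} on a class if it has a sample version such that, for each segment in the class, some estimators $T_n$ satisfy
\begin{equation}\label{eq:mse}
nE_{P_s}\{T_n-\psi_n(P_s)\}^2\le v(P_s)+o(1)\quad\text{uniformly in }s.
\end{equation}
The estimators may be biased, irregular, and tailored to the segment.

\begin{proposition}\label{prop:mse}
The necessity statements and minimax lower bounds in Theorems~\ref{thm:dual}--\ref{thm:oracle} remain true when the requirement $V_\psi\le v$ is replaced by estimability with variance $v$.
\end{proposition}

In contrast, a target chosen from the observed responses attains the oracle variance under this standard. The following is a sample-splitting, known-propensity version of the main theorem of \citet{khan}, included to make the comparison exact.

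\begin{proposition}\label{prop:adaptive}
Let $\mathcal H$ be a countable family of weights $0\le h\le1$ with $Eh\ge q>0$. Let $\cQ\subseteq\cP$ be a class on which $V_\cX$ is bounded and on which some estimators satisfy $E\|\hat\mu_w-\mu_w\|^2_{L^2(F)}\to0$ and $E\|\hat k-k\|_{L^1(F)}\to0$ uniformly. Every segment is such a class. Then there are a data-dependent $\hat h\in\mathcal H$ and an estimator $T_n$ with
\[
nE_P\{T_n-\tau_{\hat h}(P)\}^2\le\inf_{h\in\mathcal H}V_h(P)+o(1)\quad\text{uniformly on }\cQ.
\]
\end{proposition}

Taking $\mathcal H$ to be $L^1(F)$-dense among the permitted sets or weights, we obtain on every segment of the relevant class a variance of at most $V_\cX$, $1/(1-\delta)$, or $V^*$. For the last of these, note that $1/k\le1$ and $E[1/k]\ge1/V_\cX$ on $\cK_{\kappa,M}$. The losses in our theorems are therefore due to the requirement that the target not depend on the realized responses.

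\section{Conclusion}

We have shown that the model-dependent target of \citet{khan} cannot be replaced by a population functional without a worst-case loss of precision. Smoothing can restore the $\sqrt n$ rate, but it cannot restore the variance guarantees that motivate trimming. When a population target is required and effects and kurtoses can be bounded, log-squared weights make the loss as small as possible up to a constant factor. Two questions remain.

\paragraph{Exact constants} The constants in Theorem~\ref{thm:oracle} are far apart for large $b$, and Theorem~\ref{thm:fraction} is exact only as $M\to0$. Closing these gaps calls for a finer analysis of the shortest chains.

\paragraph{Unknown propensities} When the propensity score may vary, more chains are available and the price may be higher. We have not determined by how much.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

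Reparametrizing a segment gives $\ell(P_s,P_t)=\int_s^t\sqrt I$ for $s<t$. Suppose $p_0=c+a_0$ and $p_1=c+a_1$ with $c,a_0,a_1\ge0$ and $\int a_0=\int a_1=\beta$. Then $(p_1-p_0)^2/p_s\le a_0/(1-s)+a_1/s$, so
\begin{equation}\label{eq:short}
I(s)\le\frac{\beta}{s(1-s)},\qquad \ell(P_0,P_1)\le\pi\sqrt\beta .
\end{equation}
We may always take $\beta=1$. By dominated convergence, $I$ is continuous on $(0,1)$.

\begin{lemma}\label{lem:eif}
Suppose $E_{P_0}[\phi\mid X,Z]=0$ and $E_{P_0}\phi^2<\infty$. Suppose also that, for every $P_1\in\cP$, the right derivative of $\psi(P_s)$ at zero is finite and equals $E_{P_1}\phi$. Then $V_\psi(P_0)=E_{P_0}\phi^2$.
\end{lemma}
\begin{proof}
By Fatou's lemma, $\liminf_{s\downarrow0}\ell(P_0,P_s)^2/s^2\ge I(0)\in(0,\infty]$. If $I(0)=\infty$, the limit in \eqref{eq:bound} is zero. Otherwise it is at most $\{\int\phi(p_1-p_0)\}^2/I(0)\le E_{P_0}\phi^2$. Conversely, take $dP_1=(1+u)\,dP_0$ with $|u|\le1/2$ and $E_{P_0}[u\mid X,Z]=0$. Then $P_1\in\cP$ and the limit is $(E_{P_0}\phi u)^2/E_{P_0}u^2$. Multiples of such $u$ approximate $\phi$ in $L^2(P_0)$.
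\end{proof}

\begin{lemma}\label{lem:path}
Consider a segment and a continuous function $\bar v$ on $[0,1]$ with $v(P_s)\le\bar v(s)$. If $V_\psi\le v$ on the segment, or if \eqref{eq:mse} holds, then
\[
|\psi(P_1)-\psi(P_0)|\le\int_0^1\{\bar v(s)I(s)\}^{1/2}ds .
\]
\end{lemma}
\begin{proof}
Assume $P_0\ne P_1$ and write $f(s)=\psi(P_s)$. In the first case, applying \eqref{eq:bound} at $P_s$ in the directions of the two endpoints gives
\[
\limsup_{t\to s}\frac{|f(t)-f(s)|}{\bigl|\int_s^t\sqrt I\bigr|}\le\bar v(s)^{1/2}.
\]
Hence both functions $\pm f(s)-\int_0^s(\bar vI)^{1/2}$ are continuous on $[0,1]$ and have non-positive upper right Dini derivatives on $(0,1)$. They are therefore non-increasing, which gives the claim.

In the second case, $m_n(s)=E_{P_s}T_n$ is a polynomial in $s$. For $0<s<1$ its derivative is $E_{P_s}[T_nS_n]$, where $S_n=\sum_i\{(p_1-p_0)/p_s\}(W_i)$. The law of $(X,Z)$ does not depend on $s$, so $S_n$ has mean zero given $(X_i,Z_i)_{i\le n}$. Therefore
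\[
|m_n'(s)|=\bigl|E_{P_s}[\{T_n-\psi_n(P_s)\}S_n]\bigr|\le\bigl[\{\bar v(s)+o(1)\}I(s)\bigr]^{1/2}.
\]
Integrate over $s$, and use \eqref{eq:short} and the fact that $m_n(s)\to f(s)$ at $s=0,1$.
\end{proof}

\begin{lemma}\label{lem:outlier}
Let $P_0\in\cP$ have effect function $\tau$, and let $u(x)$ be bounded. There are segments starting at $P_0$, indexed by large $B$, on which the effect function is $\tau+su$ and the conditional law given $X=x$ is unchanged wherever $u(x)=0$. As $B\to\infty$, their lengths tend to zero and their $V_\cX$-lengths are at most $E|u|+o(1)$.
\end{lemma}
\begin{proof}
Let $\rho=|u|/(Be)$, so that $\rho\le\epsilon_B:=\|u\|_\infty/(B\eta)<1$. Under $P_s$, replace each treated response by $\mu_1+\operatorname{sign}(u)Be$, independently with probability $s\rho(X)$. This defines a segment. It adds $su$ to the treated mean and at most $s\rho B^2e^2=sB|u|e$ to the treated variance. Hence
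\[
V_\cX(P_s)\le V_\cX(P_0)+sB\,E|u| .
\]
Given $X$, $Z$ and the replacement indicator, the law of $Y$ does not depend on $s$. So $I(s)$ is at most the information in these three variables:
\[
I(s)\le E\Bigl[\frac{e\rho}{s(1-s\rho)}\Bigr]\le\frac{E|u|}{sB(1-\epsilon_B)} .
\]
The length is thus $O(B^{-1/2})$, and the $V_\cX$-length is at most
$(1-\epsilon_B)^{-1/2}[E|u|+2\{V_\cX(P_0)E|u|/B\}^{1/2}]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

Necessity follows by summing Lemma~\ref{lem:path} along the chain, since $\psi(Q)-\psi(P)\ge\tau^-(Q)-\tau^+(P)$.

For sufficiency, let $d_v(P,Q)$ be the infimum of the $v$-lengths of chains from $P$ to $Q$. This is a finite pseudometric. Define
\[
\psi(Q)=\inf_{P\in\cP}\{\tau^+(P)+d_v(P,Q)\}.
\]
The hypothesis gives $\psi(Q)\ge\tau^-(Q)$, and the choice $P=Q$ gives $\psi(Q)\le\tau^+(Q)$. By the triangle inequality, on any segment,
\[
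|\psi(P_s)-\psi(P_0)|\le d_v(P_0,P_s)\le\ell(P_0,P_s)\max_{t\le s}v(P_t)^{1/2}.
\]
Letting $s\downarrow0$ gives $V_\psi\le v$. \qed

\subsection{Proof of Theorem~\ref{thm:share}}

\emph{Part (a).} For a fixed $h$ with $0\le h\le1$ and $Eh\ge q$, Lemma~\ref{lem:eif} with $\phi=h\xi/Eh$ shows that $\tau_h$ has efficiency bound $V_h\le q^{-2}V_\cX$. This gives one inclusion.

For the other, suppose $V_\psi\le q^{-2}V_\cX$, and fix $P$ and $c\in\mathbb R$. Apply Lemma~\ref{lem:outlier} at $P$ with $u=-(\tau-c)_+$. The segment ends at a law with effect function $\min(\tau,c)$, where $\psi\le c$. By Lemma~\ref{lem:path}, letting $B\to\infty$,
\begin{equation}\label{eq:cvar}
\psi(P)\le c+q^{-1}E(\tau-c)_+ .
\end{equation}
Choose $c$ with $F\{\tau>c\}\le q\le F\{\tau\ge c\}$. Let $h_+$ equal one on $\{\tau>c\}$, zero on $\{\tau<c\}$, and a constant in $[0,1]$ on $\{\tau=c\}$ chosen so that $Eh_+=q$. The right side of \eqref{eq:cvar} is then $\tau_{h_+}(P)$. The same argument with $u=(c-\tau)_+$ gives a weight $0\le h_-\le1$ with $Eh_-=q$ and $\psi(P)\ge\tau_{h_-}(P)$. Some convex combination $h$ of $h_-$ and $h_+$ therefore has $Eh=q$ and $\tau_h(P)=\psi(P)$. When $q=1$, this forces $h=1$.

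\emph{Part (b).} Suppose first that $0<\mu_w<1$ everywhere. For $t\in\mathbb R$, define a law $P^t$ with binary responses by
\[
\operatorname{logit}\mu_1^t=\operatorname{logit}\mu_1+t/e_1,\qquad \operatorname{logit}\mu_0^t=\operatorname{logit}\mu_0-t/e_0 .
\]
Consider the segment from $P^t$ to $P^{t+a}$, with $a>0$. Put $d_w=|\mu_w^{t+a}-\mu_w^t|$ and
\[
D=E(d_0+d_1)=\tau_\cX(P^{t+a})-\tau_\cX(P^t).
\]
The derivative of $\mu$ with respect to $\operatorname{logit}\mu$ is $\mu(1-\mu)$, and the logarithm of this derivative is $1$-Lipschitz in $\operatorname{logit}\mu$. So, with $\lambda=\exp(a/\eta)$, the variances $\sigma_w^2$ at any point of the segment satisfy $\lambda^{-1}\le e_wd_w/(a\sigma_w^2)\le\lambda$. It follows that
\[
V_\cX=\sum_wE\frac{\sigma_w^2}{e_w}\le\frac{\lambda D}{a},\qquad I=\sum_wE\frac{e_wd_w^2}{\sigma_w^2}\le\lambda aD .
\]
By Lemma~\ref{lem:path}, $\psi$ changes by at most $\lambda D$ along the segment. Subdividing the interval between $0$ and $t$ ever more finely gives
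\begin{equation}\label{eq:tilt}
|\psi(P^t)-\psi(P)|\le|\tau_\cX(P^t)-\tau_\cX(P)| .
\end{equation}

Let $P^\infty$ be the law with $Y=Z$, so that $\psi(P^\infty)=1$. As $t\to\infty$, dominated convergence gives $\tau_\cX(P^t)\to1$. On the segment from $P^t$ to $P^\infty$ we have $V_\cX\le\{1-\tau_\cX(P^t)\}/\eta$, and its length is at most $\pi$. Hence $\psi(P^t)\to1$ by Lemma~\ref{lem:path}, and \eqref{eq:tilt} gives $1-\psi(P)\le1-\tau_\cX(P)$. Letting $t\to-\infty$ similarly gives $1+\psi(P)\le1+\tau_\cX(P)$. Thus $\psi(P)=\tau_\cX(P)$.

Finally, join an arbitrary binary law $P_0$ to the law with $\mu_0=\mu_1=1/2$. We have shown that $\psi(P_s)=\tau_\cX(P_s)$ for $s>0$. Lemma~\ref{lem:path} on the segment from $P_0$ to $P_s$ shows that $\psi(P_s)\to\psi(P_0)$ as $s\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:fraction}}

\emph{Lower bound.} The classes grow with $\delta$, so we may assume $\delta\le1/2$. Suppose $V_\psi\le v$ on $\cP_{\delta,M}$ for a finite constant $v$. Partition $\cX$ into $A_0,A_1,A_2$ of masses $1-2\delta,\delta,\delta$, and take $0<a<\min(M,\sqrt\eta)$.

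For $\theta\in[0,a]$, define $Q_\theta$ as follows. Control responses are zero. Treated responses equal $0$ on $A_1$ and $a$ on $A_2$, and on $A_0$ they take the values $\pm\sqrt{e(x)}$ with mean $\theta$. These laws have $k\le1$ and form a segment in $\cP_{\delta,M}$. The information for $\theta$ is $E[\ind_{A_0}e/(e-\theta^2)]$, so
\[
\ell(Q_0,Q_a)\le a\Bigl(\frac{1-2\delta}{1-a^2/\eta}\Bigr)^{1/2}.
\]
Lemma~\ref{lem:outlier} with $u=-a\ind_{A_2}$ joins $Q_0$ to a law with $\tau\equiv0$. With $u=a\ind_{A_1}$, it joins $Q_a$ to a law with $\tau\equiv a$. Each of these segments changes $k$ only on a set of mass $\delta$ and keeps $0\le\tau\le a$, so it lies in $\cP_{\delta,M}$. Their lengths tend to zero as $B\to\infty$. Along the resulting chain, $\psi$ rises from $0$ to $a$, and Lemma~\ref{lem:path} gives $a\le\sqrt v\,\ell(Q_0,Q_a)$. Letting $a\downarrow0$ yields $v(1-2\delta)\ge1$. For $\delta=1/2$ this is a contradiction.

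\emph{Upper bound.} Fix $\epsilon>0$. Let $\cQ$ consist of the laws in $\cP$ with $F\{k\le1+\epsilon\}\ge1-\delta$ and $|\tau|\le M+\epsilon$, and put
\[
v_\epsilon=\frac{1+\epsilon+(M+\epsilon)^2/\eta}{1-2\delta},\qquad H^2(P,Q)=\int\bigl(\sqrt{dP}-\sqrt{dQ}\bigr)^2 .
\]
We claim that, for $P,Q\in\cQ$,
\begin{equation}\label{eq:hell}
\Delta:=\tau^-(Q)-\tau^+(P)\le2\sqrt{v_\epsilon}\,H(P,Q).
\end{equation}
Assume $\Delta>0$. On a set of mass at least $1-2\delta$, both laws have $k\le1+\epsilon$. Fix $x$ in this set. For the two conditional laws of $Y$ in arm $w$, with densities $f$ and $\tilde f$, let $H_w$ be their Hellinger distance, $d_w$ the distance between their means, $c_w$ the midpoint of their means, and $s_w^2$ the average of their variances. By Cauchy--Schwarz,
\[
d_w^2=\Bigl\{\int(y-c_w)(f-\tilde f)\Bigr\}^2\le H_w^2\int(y-c_w)^2\,2(f+\tilde f)=4H_w^2\bigl(s_w^2+d_w^2/4\bigr).
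\]
The inequality between the outer terms persists if $d_w$ is decreased. Since $d_0+d_1\ge\Delta$ for almost every $x$, we may assume $d_0+d_1=\Delta$. A second use of Cauchy--Schwarz gives
\[
\Delta^2\le\Bigl(4\sum_we_wH_w^2\Bigr)\sum_w\frac{s_w^2+d_w^2/4}{e_w}\le\Bigl(4\sum_we_wH_w^2\Bigr)\Bigl(1+\epsilon+\frac{\Delta^2}{4\eta}\Bigr).
\]
Integrating over $x$, with $H^2(P,Q)=\sum_wE[e_wH_w^2]$ and $\Delta\le2(M+\epsilon)$, proves \eqref{eq:hell}.

Define $\psi(Q)=\inf_{P\in\cQ}\{\tau^+(P)+2\sqrt{v_\epsilon}H(P,Q)\}$ for $Q\in\cQ$, and $\psi=\tau_\cX$ elsewhere. By \eqref{eq:hell} this is an estimand, and on $\cQ$ it is $2\sqrt{v_\epsilon}$-Lipschitz in $H$. A segment starting in $\cP_{\delta,M}$ stays in $\cQ$ for small $s$, because its conditional means and variances are polynomials in $s$ with bounded coefficients. Also $2H(P_0,P_s)\le\ell(P_0,P_s)$, since $\partial_s\sqrt{p_s}$ has $L^2$ norm $\sqrt{I(s)}/2$. Thus $V_\psi\le v_\epsilon$ on $\cP_{\delta,M}$. Let $\epsilon\downarrow0$. \qed

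\subsection{Proof of Theorem~\ref{thm:oracle}}

\emph{Upper bound.} Let $P\in\cK_{\kappa,M}$, so that $r\ge1$, and write $\psi=\psi_{\log}$. Along a segment from $P$ to $Q$, the functions $\tau$ and $r$ are polynomials in $s$ with bounded coefficients. Their derivatives at zero are $E_Q[\xi\mid X]$ and $E_Q[\zeta\mid X]$. Lemma~\ref{lem:eif} therefore applies with
\begin{equation}\label{eq:phi}
\phi=\frac{\omega\{g(r)\xi+g'(r)(\tau-\psi)\zeta\}}{Eh_P}.
\end{equation}
We have $E[\xi^2\mid X]=r/\omega$ and $|\tau-\psi|\le2M$, and
\[
E[\zeta^2\mid X]\le\kappa\Bigl(\frac{e_0^2\sigma_1^4}{e_1}+\frac{e_1^2\sigma_0^4}{e_0}\Bigr)\le\frac{\kappa r^2}{\omega}.
\]
Put $z=b/\sqrt r$, so that $g(r)=\log^2(1+z)$ and $r|g'(r)|=z\log(1+z)/(1+z)$. By Minkowski's inequality,
\[
(Eh_P)^2E[\phi^2\mid X]\le\omega\bigl\{\sqrt r\,g(r)+br|g'(r)|\bigr\}^2=b^2h_P\Bigl\{\frac{\log(1+z)}z+\frac z{1+z}\Bigr\}^2 .
\]
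The last expression in braces is at most $1+z\le1+b$. With $y=(1+z)^{-1/2}$, the inequality $\log(1+z)\le zy$ shows that it is also at most $y+1-y^2\le5/4$. Hence $V_\psi\le\min\{1+b,5/4\}^2b^2/Eh_P$. By concavity, $\log(1+b/\sqrt r)\ge\log(1+b)/\sqrt r$, so
\[
Eh_P\ge\log^2(1+b)E[\omega/r]=\log^2(1+b)/V^* .
\]
This proves the upper bound. It also holds relative to $\inf_AV_A$, which is at least $V^*$.

\emph{Lower bound.} Suppose $V_\psi\le CV^*$ on $\cK_{\kappa,M}$, or that $e$ is constant and $V_\psi\le C\inf_AV_A$ there. We call $V^*$ or $\inf_AV_A$, respectively, the benchmark.

We first show that $C\ge1$. Let $Y\in\{-2,2\}$ with $\mu_1=se_0$ and $\mu_0=-se_1$, for $0\le s\le a\le\min(1,M)$. These laws form a segment with $\tau\equiv s$, variances in $[3,4]$, and kurtoses at most $3$. The benchmark is at most $4/E\omega$, and the information for $s$ is at most $E\omega/(4-a^2)$. Lemma~\ref{lem:path} gives $a^2\le4Ca^2/(4-a^2)$, and letting $a\downarrow0$ gives $C\ge1$. If $b<\sqrt8$, then $\Lambda<5$ and we are done.

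Now assume $b\ge\sqrt8$. We will move a mean by $2M$ through repeated doubling of a rare outlier, which keeps the kurtosis bounded. Set
\[
p=8/\kappa\le1/2,\qquad t=2M/\sqrt p=b/\sqrt8\ge1,\qquad N=1+\lceil\log_2t\rceil,
\]
and let $y_0=0$ and $y_j=2^{j-N}\cdot2M/p$ for $1\le j\le N$. Let $R_j=\varepsilon+Jy_j$, where $\varepsilon$ is a fair sign and $J$ is an independent Bernoulli$(p)$ variable. Then $ER_0=0$ and $ER_N=2M$.

A mixture of the laws of $R_{j-1}$ and $R_j$ is the law of $\varepsilon+JU$, for an independent $U\in\{y_{j-1},y_j\}$. Its mean lies in $[0,2M]$. With $\nu=\var(JU)$, its variance is $1+\nu$ and its fourth central moment is at most $1+6\nu+y_j^2\nu$. For $j=1$ we have $y_1^2\le1/p=\kappa/8$. For $j\ge2$ we have
\[
\nu\ge\var\{E(JU\mid J)\}\ge p(1-p)y_{j-1}^2\ge y_j^2/\kappa .
\]
In both cases the fourth central moment is at most $1+(6+\kappa/8)\nu+\kappa\nu^2\le\kappa(1+\nu)^2$.

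Partition $\cX$ into $A_1$ and $A_2$ with $E[\omega\ind_{A_1}]=E[\omega\ind_{A_2}]=:\alpha$. At each $x$, call treatment the rare arm if $e(x)\le1/2$, and call control the rare arm otherwise. Define $Q_{i,j}$ as follows. In the rare arm, $(2Z-1)Y$ has the law of $R_i-M$ on $A_1$ and that of $M-R_j$ on $A_2$. In the other arm, $Y$ is a fair sign. By the preceding paragraph, the chain through
\[
Q_{0,N},\ Q_{0,N-1},\ \dots,\ Q_{0,0},\ Q_{1,0},\ \dots,\ Q_{N,0}
\]
lies in $\cK_{\kappa,M}$. It starts with $\tau\equiv-M$ and ends with $\tau\equiv M$.

On each of its $2N$ segments, one of $A_1,A_2$ has unit variances in both arms, so the benchmark is at most $1/\alpha$. The two ends of the segment differ only on the event that a unit lies in the other set, is in the rare arm, and has $J=1$. Since $\min(e_0,e_1)\le2\omega$, this event has probability at most $2p\alpha$. By \eqref{eq:short} and Lemma~\ref{lem:path},
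\[
2M\le2N\sqrt{C/\alpha}\;\pi\sqrt{2p\alpha},\qquad\text{that is,}\qquad \sqrt C\ge\frac b{8\pi N}.
\]
Finally, $N\le\frac12+\log_2b\le2\log(1+b)$ for $b\ge\sqrt8$, so $C\ge\Lambda/(16\pi)^2$.

\emph{Inverse-variance weights.} Take symmetric residuals with variance one and kurtosis $\kappa$, and let $\tau=M$ on $A_1$ and $\tau=-M$ on $A_2$. Formula \eqref{eq:phi} with $g(r)=1/r$ gives $\phi=\omega(\xi-\tau\zeta)/E\omega$. Here $E[\xi\zeta\mid X]=0$ and
\[
E[\zeta^2\mid X]=(\kappa-1)(e_0^3+e_1^3)/\omega\ge(\kappa-1)/(4\omega).
\]
Since $V^*=1/E\omega$, we get $E\phi^2\ge\{1+(\kappa-1)M^2/4\}V^*$. \qed

\subsection{Proofs of Propositions~\ref{prop:est}--\ref{prop:adaptive}}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
We follow the cross-fitting argument of \citet{chernozhukov2018}. Write $T$ for the estimator, $\psi=\psi_{\log}(P)$, and $\hat f=\hat a(\hat\tau-\psi)+\omega g(\hat r)\hat\xi$, so that $T-\psi=\mathbb P_n\hat f/\mathbb P_n\hat a$. At the true nuisance functions, $\hat f$ becomes $f=h_P(\tau-\psi)+\phi\,Eh_P$, with $\phi$ as in \eqref{eq:phi}. This has mean zero.

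Fix a fold and condition on its training data. Let $\epsilon(x)$ be the sum of the absolute errors of the four fitted functions at $x$. The difference $\hat f-f$ is a quadratic in $Y$ whose coefficients are $O(\epsilon)$. Conditional fourth moments are bounded, so $\|\hat f-f\|_{L^2(P)}=o_P(1)$. Next,
\[
E[\hat\xi\mid X]=\tau-\hat\tau,\qquad E[\hat\zeta\mid X]=r-\hat r+O(\epsilon^2).
\]
Since $g$, $g'$ and $g''$ are bounded on $[1,\infty)$, Taylor's theorem gives $E[\hat a\mid X]=h_P+O(\epsilon^2)$ and
\[
E[\hat f\mid X]=h_P(\hat\tau-\psi)+\omega g(\hat r)(\tau-\hat\tau)+O(\epsilon^2)=h_P(\tau-\psi)+O(\epsilon^2).
\]
So $\hat f-f$ has conditional mean $o_P(n^{-1/2})$. Chebyshev's inequality on each fold gives $\mathbb P_n\hat f=\mathbb P_nf+o_P(n^{-1/2})$, and likewise $\mathbb P_n\hat a=Eh_P+o_P(1)$. Thus
\[
T-\psi=\frac{\mathbb P_n[h_P(\tau-\psi)]}{Eh_P}+\mathbb P_n\phi+o_P(n^{-1/2}).
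\]
The first term on the right equals $\mathbb P_n[h_P\tau]/\mathbb P_nh_P-\psi+o_P(n^{-1/2})$. The central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
The proofs of these statements use the requirement $V_\psi\le v$ only through Lemma~\ref{lem:path}, on segments inside the relevant class. That lemma also holds under \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Fit $\hat\mu_w$ and $\hat k$ on the first $m=\lceil\sqrt n\rceil$ observations. Let $\hat h$ minimize $\int h^2\hat k\,dF/(Eh)^2$ over $\mathcal H$ to within $1/n$. Then
\[
V_{\hat h}\le\inf_{h\in\mathcal H}V_h+2q^{-2}\|\hat k-k\|_{L^1(F)}+1/n .
\]
Set
\[
T_n=\Bigl\{\int\hat h\hat\tau\,dF+\frac1{n-m}\sum_{i>m}\hat h(X_i)\hat\xi(W_i)\Bigr\}\Big/\int\hat h\,dF .
\]
Given the first $m$ observations, $T_n$ is unbiased for $\tau_{\hat h}$. Since $E[\hat\xi^2\mid X]=k+\sum_w(\hat\mu_w-\mu_w)^2/e_w$, its conditional variance is at most
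\[
\frac1{n-m}\Bigl\{V_{\hat h}+\frac1{\eta q^2}\sum_w\|\hat\mu_w-\mu_w\|_{L^2(F)}^2\Bigr\}.
\]
Taking expectations proves the bound.

On a segment with $P_0\ne P_1$, choose an event to which $P_0$ and $P_1$ give different probabilities. Its sample frequency yields an estimator $\hat s\in[0,1]$ whose mean squared error tends to zero uniformly in $s$. As $\mu_w$ and $k$ are polynomials in $s$ with bounded coefficients, substituting $\hat s$ gives the required estimators.
\end{proof}

\end{document}
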